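# On Cost Pass-Through under Cantor-Type Demand: Price Jumps and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist faces linear demand whose level follows a $p$-singular Cantor-type distribution. Leonardos and Melolidakis identified the optimal price at zero cost as the fixed point of the mean residual life function. We ask how this price responds to a constant marginal cost. For every $p>0$ it grows at rate one half, apart from a pure jump part. The number of jumps of size at least $\varepsilon$ has order $\log(1/\varepsilon)$ for $1/2<p<2$, order $\log^3(1/\varepsilon)$ for $p=2$ and order $\log^4(1/\varepsilon)$ for $p=1/2$. For all other $p$ it has order $\varepsilon^{-H}\log^{-3/2}(1/\varepsilon)$, where $H$ is an explicit entropy. Correspondingly, the set of optimal prices in the Cantor set is empty, countably infinite, or of positive Hausdorff dimension, which we compute. For the classical Cantor distribution we find the entire price schedule. As an application, for $p\ne1/2,2$ and a uniformly distributed cost, we obtain the order of the probability that a small tax raises the price by more than the tax.

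*Keywords:* Cantor distribution, mean residual life, pass-through, Hausdorff dimension.

## 1. Introduction

How much of a rise in cost reaches the buyer is among the first questions put to a pricing model. For a monopolist with smooth demand, the answer depends on the curvature of demand, and linear demand gives a pass-through rate of one half (Bulow and Pfleiderer 1983; Weyl and Fabinger 2013). When profit has several local maxima, the optimal price may also jump, as in the bandwagon markets of Gordon et al. (2013). Neither description says what happens when demand is linear near almost every price and has all its curvature on a fractal.

Such a market was proposed by Leonardos and Melolidakis (2021) as a model of recurrent bandwagon effects. Demand at price $x$ is $(X-x)_+$, where $X$ belongs to the $p$-singular family of Mandelbrot (1983) and Chalice (1991). At zero cost, optimal prices are fixed points of the *mean residual life* (MRL) function of $X$ (Leonardos, Melolidakis and Koki 2017), and Leonardos and Melolidakis obtain the price $(3p+2)/(8p+4)$. This price always lies in the middle third, and it depends smoothly on $p$.

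A marginal cost cannot be normalized away within this family, and a large enough cost pushes the price out of the middle third. How does the price then cross the Cantor set, and does it ever stop there? We obtain the following answers.

- For the Cantor distribution, $p=1$, no optimal price lies in the Cantor set. The price schedule is self-similar, with exactly eight jumps in each period (Theorem 2.1).
- For every $p>0$, we determine the number of jumps of size at least $\varepsilon$ up to constant factors, and the Hausdorff dimension of the optimal prices in the Cantor set. There are transitions at $p=1/2$, at $p=2$ and at $p=(7\pm3\sqrt5)/2$ (Theorem 3.1).
- For $p\ne1/2,2$, the same count gives the order of the measure of the set of costs at which a small tax is passed on more than fully (Application 4.1).

Optimal prices are points at which the reciprocal of expected demand touches a supporting line. The closest mathematical relative of our problem is therefore the study of convex hulls in the inviscid Burgers equation, where shocks play the role of jumps (Sinai 1992; She, Aurell and Frisch 1992). Those works concern random, Brownian-type data. For devil's staircases, Darst (1993) and Kesseböhmer and Stratmann (2009) compute dimensions of non-differentiability sets, González-Riquelme and Kosz (2022) show that the contact set with the maximal function carries no mass, and Chen (2026) studies maximizers of $F(x)-\lambda x$. Our entropy is a value of the usual multifractal spectrum (Cawley and Mauldin 1992), and our counting uses the cycle lemma (Dvoretzky and Motzkin 1947; Spitzer 1956). The additional difficulty here is global optimality, which decides both the location of the thresholds and the powers of the logarithm at them. To our knowledge, positive costs have not been studied for this family.

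## 2. The price schedule of the Cantor distribution

Let $X$ have law $\mu$ on $[0,1]$ and a continuous distribution function $F$, with $\bar F:=1-F>0$ on $[0,1)$. Expected demand is $G(x):=\mathbb E(X-x)_+$, for $x\in\mathbb R$. On $[0,1)$, the MRL function is $m:=G/\bar F$, and we put
$$e(x):=x+m(x)=\mathbb E(X\mid X>x),\qquad \gamma(x):=x-m(x),\qquad h:=\bar F/m=\bar F^2/G .$$

At marginal cost $c\in[0,1)$, the seller maximizes $\Pi_c(x):=(x-c)G(x)$. Let $P(c)$ be the set of maximizers, and let
$$x^*(c):=\max P(c),\qquad J(c):=\max P(c)-\min P(c).$$
If $J(c)>0$, the price has a *jump* of size $J(c)$, and $[\min P(c),\max P(c)]$ is a *jump interval*. A price $x$ is *optimal* if $x\in P(c)$ for some $c$, in which case $c=\gamma(x)$. It is *strictly optimal* if $P(c)=\{x\}$.

To compare two prices, define
$$R(x,y):=G(y)-G(x)+\bar F(x)(y-x)=\int_{[x,y]}|y-z|\,d\mu(z),$$
where $[x,y]$ is the interval between $x$ and $y$, in either order. Substitution gives
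$$\Pi_{\gamma(x)}(x+t)-\Pi_{\gamma(x)}(x)=(m(x)+t)\,R(x,x+t)-\bar F(x)\,t^2. \tag{1}$$

Finally, let $\mathcal C$ be the middle-third Cantor set and let $T(x):=(x+2)/3$. The $n$th stage of the construction of $\mathcal C$ consists of $2^n$ closed *level-$n$ intervals*. Let $A_k/1458$ be the sum of the midpoints of the $k$ leftmost level-6 intervals. The values $A_{16},\dots,A_{32}$ are
$$\begin{gathered}1296,\ 1621,\ 1950,\ 2287,\ 2628,\ 2989,\ 3354,\ 3727,\ 4104,\\ 4537,\ 4974,\ 5419,\ 5868,\ 6337,\ 6810,\ 7291,\ 7776 .\end{gathered}$$

**Theorem 2.1.** *Let $X$ have the Cantor distribution. Then:*

*(i) $P(c)=\{5/12+c/2\}$ for $0\le c\le1/3$, and $P(Tc)=T(P(c))$ for $1/3\le c<1$.*

*(ii) No optimal price lies in $\mathcal C$.*

*(iii) As $c$ runs through $[1/3,7/9]$, the price jumps exactly eight times. On the nine successive pieces,*
$$x^*(c)=\frac{1+c}2-\frac{A_k}{2916\,k},\qquad k=32,31,30,28,26,24,22,20,16 .$$
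*The jump between consecutive indices $j,k$ of this list occurs at cost $1-\sigma(j,k)/1458$, where*
$$\sigma(j,k):=\frac{A_k/\sqrt k-A_j/\sqrt j}{\sqrt k-\sqrt j}.$$

The eight costs are approximately $0.498716$, $0.498718$, $0.503728$, $0.524423$, $0.527680$, $0.596659$, $0.599573$ and $0.617013$.

*Proof.* Statement (i) is the case $p=1$ of Lemma A.2. By (i) and the monotonicity in Lemma A.1, it remains to study costs in $[1/3,7/9]$, whose optimal prices lie in $(1/3,8/9)$.

*Step 1: for each $z\in[0,1]$ there is $y$ with $0<|y-z|\le1$ and $R(z,y)\ge\frac38(y-z)^2$.* Put $\Phi(z)=\int_0^zF$. We first show that $F^2\ge\frac32\Phi$ on $(0,1/2]$. Replacing $z$ by $z/3$ multiplies $F^2/\Phi$ by $3/2$, so it suffices to consider $[1/6,1/2]$.

On $[1/6,2/9]$ we have $F=1/4$ and $\Phi\le1/24$. On $[1/3,1/2]$ we have $F=1/2$ and $\Phi\le1/6$. For $z=2/9+s$ with $0\le s\le1/9$, write $F(z)=1/4+f$. The elementary bound $F(u)\ge u/2$ gives $9s/8\le f\le1/4$, so
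$$F^2-\tfrac32\Phi\ \ge\ f(\tfrac12+f)-\tfrac32s(\tfrac14+f)\ \ge\ f(\tfrac16-\tfrac f3)\ \ge\ 0 .$$

Now let $0<z\le1/2$ and $\delta=\Phi(z)/F(z)\le z$. Then
$$R(z,z-2\delta)\ge2\delta F(z)-\Phi(z)=\delta F(z)\ge\tfrac38(2\delta)^2.$$
For $z=0$ take $y=1$, and for $z>1/2$ use symmetry.

*Step 2: no level-6 interval in $[2/3,7/9]$ contains an optimal price.* Let $x$ lie in such an interval. Rescaling Step 1 gives $0<|t|\le3^{-6}$ with $R(x,x+t)\ge\frac38(\frac32)^6t^2>4t^2$. By (1), optimality would imply $4(m(x)-3^{-6})\le\bar F(x)$. Since $e$ is nondecreasing, we have

- $m\ge e(2/3)-19/27=7/54$ and $\bar F\le1/2$ on $[2/3,19/27]$;
- $m\ge e(20/27)-7/9=17/162$ and $\bar F\le3/8$ on $[20/27,7/9]$.

The required inequality fails in both cases. This also proves (ii).

*Step 3: a finite comparison.* Put $e_k=1-A_k/(1458k)$. By symmetry, the lines $\frac k{64}(e_k-x)$, $16\le k\le32$, are the tangents to $G$ along the gaps between level-6 intervals in $(1/3,8/9)$. They lie below the convex function $G$, and by Step 2 one of them touches $G$ at any optimal price. Hence $P(c)$ consists of the prices $(c+e_k)/2$ for which $k$ maximizes $\sqrt k\,(e_k-c)$, or equivalently
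$$1458(1-c)\sqrt k-A_k/\sqrt k .$$

We therefore need the lower convex hull of the points $(\sqrt k,A_k/\sqrt k)$. The slopes $\sigma(k,k+1)$, for $k=16,\dots,31$, are, after rounding,
$$\begin{gathered}561.7,\ 556.1,\ 559.6,\ 556.0,\ 585.1,\ 582.5,\ 588.7,\ 587.4,\\ 689.7,\ 687.6,\ 693.95,\ 692.8,\ 723.9,\ 723.2,\ 730.8696,\ 730.8722 .\end{gathered}$$
This eliminates $k=17,19,\dots,29$. The inequality $\sigma(16,18)\approx558.93>\sigma(18,20)\approx557.83$ eliminates $k=18$. The remaining nine points have the strictly increasing slopes
$$558.40,\ 583.82,\ 588.07,\ 688.64,\ 693.39,\ 723.56,\ 730.8696,\ 730.8722 .$$
All of these lie inside $[324,972]$, the range of $1458(1-c)$, and (iii) follows. ∎

## 3. Extension: phase transitions in the $p$-singular family

For $p>0$, put $a=1/(p+1)$, $b=p/(p+1)$, $S_0(x)=x/3$ and $S_1(x)=1-x/3$. The $p$-singular distribution is the probability measure satisfying
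$$\mu=a\,\mu\circ S_0^{-1}+b\,\mu\circ S_1^{-1}.$$
Equivalently, $F(x/3)=aF(x)$ on $[0,1]$ and $\bar F(1-x)=pF(x)$ on $[0,2/3]$. It is continuous and singular, with support $\mathcal C$ and mean $M=3p/(4p+2)$.

Let $K_p$ be the set of optimal prices that lie in $\mathcal C$, and let
$$N_p(\varepsilon):=\#\{c\in[0,1):J(c)\ge\varepsilon\}.$$
Write $\bar p:=\max\{p,1/p\}$ and $H(s):=-s\log_3s-(1-s)\log_3(1-s)$. The notation $f\asymp g$ means that $f/g$ eventually lies between two positive constants depending only on $p$.

**Theorem 3.1.** *For every $p>0$ and $c\in[0,1)$,*
$$x^*(c)=\frac{3p+2}{8p+4}+\frac c2+\sum_{0<c'\le c}J(c'). \tag{2}$$
*Moreover, the following hold as $\varepsilon\downarrow0$.*

*(i) If $1/2<p<2$, then $K_p$ is empty, the jumps accumulate only at $c=1$, and $N_p(\varepsilon)\asymp\log(1/\varepsilon)$.*

*(ii) If $p\in\{1/2,2\}$, then $K_p$ is countably infinite, and*
$$N_2(\varepsilon)\asymp\log^3(1/\varepsilon),\qquad N_{1/2}(\varepsilon)\asymp\log^4(1/\varepsilon).$$

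*(iii) If $p\notin[1/2,2]$, let $\theta:=\log\big((\bar p+1)/3\big)/\log\bar p\in(0,1)$. Then*
$$N_p(\varepsilon)\asymp\frac{\varepsilon^{-H(\theta)}}{\log^{3/2}(1/\varepsilon)},\qquad \dim_HK_p=H\big(\min\{\theta,1/2\}\big).$$
*The set $K_p$ has positive $(\log_32)$-dimensional Hausdorff measure if and only if $\bar p>(7+3\sqrt5)/2$.*

**Remark 3.2.** The proof is given in Appendix A.2. By (1), a price can be optimal only if the average density of $\mu$ around it is bounded at all scales. Passing from one level to the next multiplies this density by $3a$ or $3b$, and one of these factors is at most $1$ exactly when $\bar p\ge2$. At $\bar p=2$ the factors are $1$ and $2$. The power of the logarithm is then determined by how many doublings an optimal price can tolerate.

The two exponents in (iii) agree for $\bar p\le(7+3\sqrt5)/2$ and differ beyond that value. As $\bar p\to\infty$, the jump exponent tends to $0$, while $K_p$ keeps the full dimension of $\mathcal C$.

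## 4. An application: over-shifting of a small tax

A unit tax $\tau$ is *over-shifted* if it raises the price by more than $\tau$. With a known demand level, linear demand never produces over-shifting. With a Cantor-type level, (2) shows that the derivative of the price is still $1/2$ almost everywhere. Over-shifting is thus caused entirely by jumps.

**Application 4.1.** *Let $p\ne1/2,2$, and let $\omega_p(\tau)$ be the Lebesgue measure of*
$$\{c\in[0,1-\tau):x^*(c+\tau)-x^*(c)>\tau\}.$$
*As $\tau\downarrow0$,*
$$\omega_p(\tau)\asymp\tau N_p(\tau)\asymp\begin{cases}\tau\log(1/\tau),&1/2<p<2,\\[2pt] \tau^{1-H(\theta)}\log^{-3/2}(1/\tau),&p\notin[1/2,2].\end{cases}$$

The proof is in Appendix A.3. For a uniformly distributed cost, $\omega_p(\tau)$ is the probability that the market stays open and the tax is over-shifted. In the bandwagon interpretation, small $p$ means early effects and large $p$ means late ones. The zero-cost price is monotone in $p$, but exposure to over-shifting is not. Its order is largest at $p=(7\pm3\sqrt5)/2$, where the power of $\tau$ is $1-\log_32$.

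## 5. Conclusions

Under $p$-singular demand, the monopoly price is an affine function of cost plus a pure jump function. For $1/2<p<2$, the seller skips the Cantor set, and one finite pattern of jumps repeats at all scales. For $p\notin[1/2,2]$, the optimal prices in the Cantor set have positive dimension, and the jumps obey a power law with a logarithmic correction. The two boundary values differ from both regimes and from each other. None of these distinctions appears in the fixed point of the MRL function.

## A. Appendix

### A.1. Supporting results for Section 2

The first lemma holds for every distribution satisfying the standing assumptions of Section 2.

**Lemma A.1.**

*(i) $P$ has closed graph and nonempty compact values $P(c)\subset(c,1)$. Each $x\in P(c)$ satisfies $c=\gamma(x)$, that is, $x=(c+e(x))/2$. The intervals $[\min P(c),\max P(c)]$ increase strictly with $c$ and partition $[\min P(0),1)$.*

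*(ii) For $0\le x<y<1$, we have $\gamma(y)-\gamma(x)=2(y-x)-\int_x^yd\mu/h$.*

*(iii) For each compact $D\subset(0,1)$ there is $C$ such that $\mu([x-r,x+r])\le Cr$ for all optimal $x\in D$ and all $r>0$.*

*(iv) If $\mu$ is singular, then $x^*(c)=x^*(0)+c/2+\sum_{0<c'\le c}J(c')$.*

*Proof.* (i) Profit is jointly continuous and is positive exactly for $x\in(c,1)$. This gives the first sentence. The second follows from $\Pi_c'=\bar F\cdot(c-\gamma)$.

Let $c<c'$, $x\in P(c)$ and $x'\in P(c')$. Adding the two optimality inequalities gives $(c'-c)(G(x)-G(x'))\ge0$. Hence $x\le x'$, and $x\neq x'$ because $\gamma(x)\ne\gamma(x')$. Given $z\in[\min P(0),1)$, put $c=\sup\{c':\min P(c')\le z\}\le z$. Closedness of the graph gives $\min P(c)\le z\le\max P(c)$.

(ii) We have $\gamma(x)=2x-e(x)$ and $e(x)=\int_x^1z\,d\mu/\bar F(x)$. The quotient rule for continuous functions of bounded variation gives $de=d\mu/h$.

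(iii) Let $m_0=\min_Dm$. For $r\le m_0/4$, identity (1) gives
$$r\,\mu([x,x\pm r])\le R(x,x\pm2r)\le8r^2/m_0.$$
Thus $C=16/m_0$ works for these $r$, and it works trivially for larger $r$.

(iv) A singular measure has infinite symmetric derivative at almost every point with respect to itself (Rudin 1987, Theorem 7.15). By (iii), the optimal prices form a $\mu$-null set. Hence the measure $d\mu/h$ on $[x^*(0),x^*(c)]$ is carried by the jump intervals. By (ii), the jump interval at $c'$ has mass $2J(c')$. Now apply (ii) to $x^*(0)$ and $x^*(c)$. ∎

From now on, $\mu$ is the $p$-singular distribution.

**Lemma A.2.** *Let $s=1-M/3$, so that $s/2=(3p+2)/(8p+4)$. Then $P(c)=\{(s+c)/2\}$ for $c\le1/3$, and $P(Tc)=T(P(c))$ for $c\ge1/3$.*

*Proof.* We have $3/4<s<1$, $G(0)=b(3s-3/2)$, and $G(x)=b(s-x)$ on $[1/3,2/3]$. On $[0,1/3]$, convexity gives $G(x)\le b[(3s-3/2)-(6s-7/2)x]$. Therefore, on that interval,
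$$\Pi_0(x)\le\frac{b(3s-3/2)^2}{4(6s-7/2)}<\frac{bs^2}4=\Pi_0(s/2).$$
The strict inequality holds because
$$s^2(6s-7/2)-(3s-3/2)^2=(s-3/4)(6s^2-8s+3)>0.$$
By monotonicity, all optimal prices exceed $1/3$. If $c\le1/3$ and $x\in P(c)$, then $x=(c+e(x))/2<2/3$, so $e(x)=s$. At $c=0$ this is the price of Leonardos and Melolidakis (2021).

For $x\ge1/3$ we have $\bar F(Tx)=a\bar F(x)$. Hence $\Pi_{Tc}(Tx)=\frac a9\Pi_c(x)$, which proves the second assertion. ∎

### A.2. Proofs for Section 3

Formula (2) follows from Lemmas A.1(iv) and A.2.

Call a jump *basic* if its cost lies in $(1/3,7/9)$. The basic jump intervals are those between the strictly optimal prices $x^*(1/3)\in(1/3,2/3)$ and $x^*(7/9)\in(7/9,8/9)$. Let $N^0(\varepsilon)$ count the basic jumps of size at least $\varepsilon$, and let $K^0=K_p\cap[2/3,7/9]$. By Lemma A.2,
$$N_p(\varepsilon)=\sum_{k\ge0}N^0(3^k\varepsilon),\qquad K_p=\bigcup_{k\ge0}T^k(K^0). \tag{3}$$

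For a binary word $w$ of length $|w|=n$, put $S_w=S_{w_1}\circ\dots\circ S_{w_n}$ and $I_w=S_w([0,1])$. These are the level-$n$ intervals, and distinct ones are at least $3^{-n}$ apart. In particular, $I_{11}=[2/3,7/9]$. The average density on $I_w$ is
$$\rho_w:=3^n\mu(I_w)=\rho_{w_1}\cdots\rho_{w_n},\qquad\rho_0=3a,\quad\rho_1=3b.$$
An infinite word $\mathbf w$ codes a point $\pi(\mathbf w)\in\mathcal C$. Name the two letters $\alpha,\beta$ so that $\rho_\alpha\le\rho_\beta$. Then $3/2\le\rho_\beta<3$.

Self-similarity and the integral form of $R$ give
$$R(S_wz,S_wy)\ge9^{-|w|}\rho_wR(z,y). \tag{4}$$
Since $S_i^{-1}S_{1-i}(x)=3-x$, they also give
$$9R(S_iz,S_iy)=\rho_iR(z,y)+\rho_{1-i}G(3-y),\qquad z\in[0,1],\ y\in\mathbb R. \tag{5}$$
The last term vanishes for $y\le2$.

Call $w$ *admissible* if it begins with $11$ and some optimal price in $[1/3,8/9]$ lies within distance $3^{-|w|}$ of $I_w$. Prefixes of length at least two of an admissible word are admissible.

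**Lemma A.3.** *There is $B=B(p)>1$ with the following properties.*

*(i) Every prefix $v$ of an admissible word has $\rho_v\le B$.*

*(ii) For $n\ge2$, let $W_n$ be the set of admissible words of length $n$ with $\rho_w\ge1/B$. At most $9\,\#W_n$ basic jumps have size in $(3^{-n-1},3^{-n}]$.*

*(iii) For each $\delta>0$ there is $L$ such that the following holds. If $I_w\subset I_{11}$ lies between two strictly optimal prices and $\rho_w\ge\delta$, then a basic jump interval of length at least $3^{-|w|-L}$ lies between them.*

*Proof.* (i) The interval $I_v$ is contained in the ball of radius $2\cdot3^{-|v|}$ about an optimal price in $[1/3,8/9]$. Apply Lemma A.1(iii).

(ii) By Lemma A.1(ii), a basic jump interval of length $J$ has mass at least $2J\min_{[1/3,8/9]}h$. If $3^{-n-1}<J\le3^{-n}$, its interior meets exactly one level-$n$ interval $I_w$. The word $w$ is admissible, and $\rho_w\ge1/B$ after enlarging $B$. The jump intervals assigned to one word are disjoint and lie in an interval of length $3^{1-n}$, so there are at most nine.

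(iii) Choose $L$ with $\delta\rho_\beta^L>B$. By (i), $I_{w\beta^L}$ contains no optimal price, so it lies in a basic jump interval. A jump interval contains no strictly optimal price. ∎

**Proof of Theorem 3.1(i).** Here $\rho_\alpha>1$, so admissible words have bounded length. Thus $K^0$ is empty, and there are finitely many basic jumps. There is at least one, since $2/3$ is not optimal. The result follows from (3). ∎

For $\bar p\ge2$, we first need one strictly optimal price in $\mathcal C$. Put $x_0=\pi(11\alpha^\infty)$. Thus $x_0=2/3$ if $p\ge2$, and $x_0=3/4$ if $p\le1/2$. Define
$$\Lambda(z):=\sup_{y\ne z}\frac{R(z,y)}{(y-z)^2}.$$

**Lemma A.4.** *If $p\ge2$, then $\Lambda(0)\le5/12$. If $p\le1/2$, then $\Lambda(3/4)\le1/3$. In both cases $\gamma(x_0)>1/2$ and $x_0$ is strictly optimal.*

*Proof.* *Case $p\ge2$.* Here $M\ge3/5$ and $a\le1/3$. For $y\ge1$,
$$R(0,y)=y-M\le\frac{y^2}{4M}\le\tfrac5{12}y^2.$$
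Also $R(0,2/3)=a(2-M)/3\le7/45$ and $R(0,1)\le2/5$. On $[2/3,1]$, convexity therefore gives $R(0,y)\le\frac{11}{15}y-\frac13\le\frac5{12}y^2$. The bound extends to $(0,2/3)$ by iterating (5), since $\rho_0\le1$. It is trivial for $y<0$.

Put $u=1-M\in(1/4,2/5]$. Then $\bar F(2/3)=b$, $m(2/3)=u/3$ and $c:=\gamma(2/3)=(2-u)/3>1/2$. We compare $2/3$ with each other price $y=2/3+t\in[c,1]$.

For $t<0$ we have $R(2/3,y)=0$, so (1) is negative. For $0<t\le1/9$,
$$(u/3+t)R(2/3,y)\le\tfrac{11}{45}\cdot9b^2\cdot\tfrac5{12}t^2=\tfrac{11}{12}b^2t^2<bt^2,$$
so (1) is again negative.

For $y\ge7/9$, convexity and $G(7/9)=ab(1+u)/9$ give $G(y)\le ab(1+u)(1-y)/2$. Hence
$$\Pi_c(y)\le\frac{ab(1+u)^3}{72}<\frac{bu^2}9=\Pi_c(2/3).$$
Here we used $a=\frac{4u-1}{2u+1}\le\frac{4u^2}{2u+1}$ and $(1+u)^3<3<2(2u+1)$.

*Case $p\le1/2$.* Here $b\le1/3$. Since $S_1$ fixes $3/4$, we have $\bar F(3/4)=bF(3/4)$ and $G(3/4)=\frac b3\big(G(3/4)+3/4-M\big)$. Therefore
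$$\bar F(3/4)=\frac b{1+b}\le\frac14,\qquad m_*:=m(3/4)=\frac{3(1-b)}{4(3-b)}\in\Big[\frac3{16},\frac14\Big).$$
Write $y=3/4+t$ and $R(y)=R(3/4,y)$. We have $R(y)\le t^2/3$ in each of the following ranges.

- For $y\ge1$, $R(y)=\bar F(3/4)(t-m_*)\le t^2/(16m_*)\le t^2/3$.
- For $y\le0$,
$$R(y)=\frac{|t|-3m_*}{1+b}\le\frac{t^2}{12m_*(1+b)}=\frac{(3-b)t^2}{9(1-b^2)}\le\frac{t^2}3.$$
- For $0\le y\le1/3$, note that $R(0)=\frac{3b}{2(1+b)(3-b)}\le\frac16$ and $R(1/3)\le\frac5{12}\cdot\frac{b^2}{1+b}<\frac1{18}$. Convexity gives $R(y)\le|t|/3-1/12\le t^2/3$.

Every $y\in[1/3,1]\setminus\{3/4\}$ equals $S_1^k(y')$ for some $k\ge1$ and $y'\in[0,2]\setminus[1/3,1]$. By (5), $R(y)\le(3b)^kt^2/3\le bt^2$. This proves $\Lambda(3/4)\le1/3$.

Finally, $c:=\gamma(3/4)>1/2$. For $y\in[c,1]\setminus\{3/4\}$ we get $(y-c)R(y)\le bt^2/2<\bar F(3/4)t^2$, so (1) is negative. ∎

Call $y\ne x$ a *rival* of $x$ if $y\in P(\gamma(x))$. A price near $x_0$ with no rival is strictly optimal. By (1), a rival $y=x+t$ satisfies
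$$(m(x)+t)R(x,y)\ge\bar F(x)t^2. \tag{6}$$
Since $P$ has closed graph and $P(\gamma(x_0))=\{x_0\}$, all rivals of $x$ tend to $x_0$ as $x\to x_0$. Together with (6), this proves the following.

**Lemma A.5.** *Let $\bar p\ge2$, $\lambda<h(x_0)$ and $\eta>0$. There is a neighbourhood $U$ of $x_0$ such that $x\in U$ is strictly optimal whenever $R(x,y)\le\lambda(y-x)^2$ for all $|y-x|\le\eta$.*

**Proof of Theorem 3.1(iii).** Now $\rho_\alpha<1$. Let $Z(w)$ be the number of letters $\beta$ in $w$ minus $\theta|w|$. By the definition of $\theta$, we have $\rho_w=\bar p^{\,Z(w)}$. Let $\Omega_r$ be the set of infinite words all of whose prefixes $v$ have $\rho_v\le r$.

*Step 1: a large set of optimal prices.* Put $h_0=\min_{I_{11}}h$, and choose $n_0\ge2$ with $\rho_{11}\rho_\alpha^{n_0-2}\le h_0/18$. For $k\ge n_0$, let $w_0=11\alpha^k$ and $Q=\pi(w_0\Omega_3)$.

If $x\in Q$ and $n\ge n_0$, the level-$n$ interval containing $x$ has density at most $h_0/6$. When $3^{-n-1}<|y-x|\le3^{-n}$, this interval carries all the mass between $x$ and $y$. Hence
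$$\mu([x,y])\le\tfrac12h_0|y-x|\qquad(x\in Q,\ |y-x|\le3^{-n_0}).$$
In particular, $R(x,y)\le\frac12h_0(y-x)^2$ in this range. By Lemma A.5, we can fix $k$ so large that all points of $Q$ are strictly optimal. Lemmas A.3(i) and A.1(ii) then give
$$Q\subset K^0\subset\pi(\Omega_B),\qquad|\gamma(y)-\gamma(x)|\ge|y-x|\quad(x,y\in Q). \tag{7}$$

*Step 2: counting words.* Consider the words of length $n$ with $j$ letters $\beta$. Let $D(n,j)$ consist of those whose prefix of length $i$ has at most $ij/n$ letters $\beta$, for every $i$. Let $D^\circ(n,j)$ consist of those for which this inequality is strict for $0<i<n$.

A cyclic rotation of a word lies in $D(n,j)$ if it starts just after a maximum of the centred partial sums. It lies in $D^\circ(n,j)$ only if that maximum is unique modulo $n$. This is the cycle lemma, and it gives
$$\#D^\circ(n,j)\le\frac1n\binom nj\le\#D(n,j).$$
For $|j-\theta n|\le1$, Stirling's formula shows that the middle term has order
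$$\psi_n:=3^{nH(\theta)}n^{-3/2}.$$

*Step 3: upper bound on the number of jumps.* Put $\lambda=\log_{\bar p}B$. A word $w\in W_n$ has $Z(w)\ge-\lambda$, and $Z\le\lambda$ on all its prefixes. Fix an integer $L>\lambda/\theta$. Prepend $\alpha^L$ to $w$, and append letters $\beta$ until $Z$ first becomes nonnegative.

The resulting word has length $n'=n+O(1)$ and final value $Z\in[0,1)$. All its nonempty proper prefixes have $Z<0$. It therefore belongs to $D^\circ(n',\lceil\theta n'\rceil)$. For fixed $n$ the construction is injective, so $\#W_n=O(\psi_n)$. Summing Lemma A.3(ii) over the levels gives $N^0(3^{-n})=O(\psi_n)$.

*Step 4: lower bound on the number of jumps.* Let $v\in D(n,\lfloor\theta n\rfloor)$. All its prefixes have density at most $1$, and $\rho_v\ge1/\bar p$. Thus $\pi(w_0v0\alpha^\infty)$ and $\pi(w_0v1\alpha^\infty)$ belong to $Q$.

The pair $\{\pi(0\alpha^\infty),\pi(1\alpha^\infty)\}$ is $\{0,1\}$ or $\{1/4,3/4\}$, and in both cases it encloses $I_{110}=[2/3,19/27]$. Apply Lemma A.3(iii) to the word $w_0v110$. It gives a jump interval of length at least $3^{-n-L'}$ between our two points of $Q$, where $L'\ge|w_0|$ is independent of $n$ and $v$.

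Different words $v$ give different jumps, and by (7) their costs are at least $3^{-n-L'}$ apart. There are at least a constant times $\psi_n$ such words. Thus $N^0(3^{-n})\asymp\psi_n$. Since $\psi_n$ eventually grows geometrically, (3) gives the asserted order of $N_p$.

*Step 5: dimension and measure.* Put $\theta'=\min\{\theta,1/2\}$. A prefix of length $n$ of an element of $\Omega_B$ has at most $\theta n+\lambda$ letters $\beta$. There are at most $3^{nH(\theta')+o(n)}$ such words, so $\dim_HK^0\le H(\theta')$.

Conversely, all infinite concatenations of words from $D(n,\lfloor\theta'n\rfloor)$ lie in $\Omega_1$. They code a self-similar set with disjoint pieces. Its dimension is $n^{-1}\log_3\#D(n,\lfloor\theta'n\rfloor)$ (Hutchinson 1981), which tends to $H(\theta')$. The dimension formula now follows from (7) and (3).

The $(\log_32)$-dimensional Hausdorff measure on $\mathcal C$ is a multiple of the image of fair coin tossing under $\pi$. Under coin tossing, $Z$ is a nondegenerate random walk with bounded steps and drift $1/2-\theta$. If $\theta\le1/2$, it is almost surely unbounded above, so $\Omega_B$ is null. If $\theta>1/2$, it stays nonpositive with positive probability, so $Q$ has positive measure. Finally, $\theta>1/2$ means $\bar p+1>3\sqrt{\bar p}$, that is, $\bar p>(7+3\sqrt5)/2$. ∎

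**Proof of Theorem 3.1(ii).** Now $\rho_\alpha=1$ and $\rho_\beta=2$. By Lemma A.3(i), an admissible word has at most $\log_2B$ letters $\beta$. Thus $K_p$ is countable. It is infinite because it contains all points $T^k(x_0)$.

We use the following constants, where $z_*$ is the fixed point of $S_\alpha$.

| $p$ | $\alpha$ | $z_*$ | $z_0$ | $\kappa$ | $d$ | $\rho_*=2^{d+1}\rho_{11}$ |
|---|---|---|---|---|---|---|
| $2$ | $0$ | $0$ | $6/5$ | $5/12$ | $1$ | $16$ |
| $1/2$ | $1$ | $3/4$ | $9/8$ | $1/3$ | $2$ | $8$ |

By (3), it suffices to prove $N^0(3^{-n})\asymp n^{d+1}$. Put $z_k=S_\alpha^k(z_0)$. Then
$$R(z_*,z_k)=\kappa(z_k-z_*)^2,\qquad\Lambda(z_k)\le\kappa. \tag{8}$$
For $k=0$, the equality follows from the formulas for $y\ge1$ in Lemma A.4. It extends to all $k$ by (5). Since $\Lambda(z_*)\le\kappa$, the parabola with leading coefficient $\kappa$ tangent to $G$ at $z_*$ lies above $G$. By the equality, it is also tangent to $G$ at $z_k$. This gives the inequality.

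*Step 1: $h<\kappa\rho_*$ on $\mathcal C\cap I_{11}$.* On any interval $[x,y]\subset[0,1)$ with $x<y$, we have $h\le\bar F(x)^2/G(y)$.

For $p=1/2$, use $[2/3,3/4]$ and $[3/4,7/9]$, with $G(3/4)=3/64$ and $G(7/9)=13/324$. The resulting bounds are $64/27$ and $81/52$, both below $8/3$.

For $p=2$, use the four level-4 intervals in $I_{11}$:

| $81\,[x,y]$ | $[54,55]$ | $[56,57]$ | $[60,61]$ | $[62,63]$ |
|---|---|---|---|---|
| $81\,\bar F(x)$ | $54$ | $50$ | $42$ | $26$ |
| $81^2\,G(y)$ | $530.8$ | $435.6$ | $274$ | $226.8$ |

These values are exact, because the conditional mean of $X$ on $I_w$ is $S_w(3/5)$. All four bounds are below $6.5<20/3$.

*Step 2: upper bound.* Call a word $11v'$ *overloaded* if $v'$ contains more than $d$ letters $\beta$. Its density is then at least $\rho_*$. We claim that, for some $L$, no word $v\alpha^L$ with $v$ overloaded is admissible.

Otherwise there are overloaded words $v_L$ and optimal prices $x_L=S_{v_L}(\zeta_L)$ with $|\zeta_L-z_*|\le2\cdot3^{-L}$. Along a subsequence, $x_L\to x\in\mathcal C\cap I_{11}$. Fix a large $k$ and compare $x_L$ with $S_{v_L}(z_k)$. For large $L$, (1) and (4) give
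$$\big(m(x_L)-|z_k-\zeta_L|\big)\,\rho_*\,\frac{R(\zeta_L,z_k)}{(z_k-\zeta_L)^2}\le\bar F(x_L).$$
Let $L\to\infty$ and then $k\to\infty$. By (8), we obtain $\kappa\rho_*\le h(x)$, contradicting Step 1.

Consider now the letters $\beta$ that follow the initial $11$ in an admissible word. By the claim, all but the first $d$ of them occur in the last $L\log_2B$ positions. Hence $\#W_n=O(n^d)$, and Lemma A.3(ii) gives $N^0(3^{-n})=O(n^{d+1})$.

*Step 3: a recursion for $\Lambda$.* Put $\varphi(z)=\bar F(z)/(2-z)$ and $g=1/(4(2-M))$. We claim that, for $z\in[0,1]$,
$$\Lambda(S_iz)\le\max\{\rho_i\Lambda(z),\ \rho_i\varphi(z)+\rho_{1-i}\,g\}. \tag{9}$$
In (5), the first entry of the maximum covers $y\le2$. For $y>2$ we have
$$R(z,y)\le\bar F(z)(y-z)\le\varphi(z)(y-z)^2.$$
Convexity and $M(2-M)\le1$ also give
$$G(3-y)\le\max\{M(y-2),\,y-3+M\}\le g(y-1)^2\le g(y-z)^2.$$
This proves (9).

*Step 4: optimal prices for $p=2$.* Here $g=5/28$, $\varphi\le2/3$ and $\varphi(z_k)\to1/2$. Since $1+g<6/5$, (8) and (9) give $\Lambda(S_1z_k)\le6/5$ for all large $k$. Applying $S_0$ preserves this bound, because $2/3+2g<6/5$. Two further applications of $S_1$ give
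$$\Lambda(S_{110^j1}z_k)\le24/5<5=h(2/3).$$
By Lemma A.5, there are $j_0,k_0$ such that $S_v(z_k)$ is strictly optimal for all $v=110^j1$ with $j\ge j_0$, and all $k\ge k_0$.

*Step 5: optimal prices for $p=1/2$.* Here $g=2/13$, $\varphi(3/4)=1/5$ and $\varphi(1/4)=2/7$. Moreover, $\varphi\le3/5$ on $[0,1]$ and $\varphi\le1/3$ on $[1/3,1]$. The numbers $2/5+g$, $2/7+2g$ and $1/3+2g$ are all below $2/3$. Thus (8) and (9) give, for some $k_0$ and all $j\ge1$,
$$\Lambda(S_{1^j0}z)\le2/3\qquad\text{for }z=3/4\text{ and for }z=z_k,\ k\ge k_0 .$$
Since $2/3+g$ and $3/5+2g$ are below $4/3$, further applications of (9) give
$$\Lambda(x)\le4/3\qquad\text{for }x=S_{1^i01^j0}(z_k).$$
This bound equals $h(3/4)$, so Lemma A.5 does not apply. We use the variation of $h$ near $3/4$ instead.

Let $i$ be odd, put $\delta=3^{-i}$, and let $\xi=S_{1^i0}(3/4)=3/4+\delta/2$. Since $\mu([1/4,3/4])=1/4$,
$$\bar F(\xi)=\frac{1-\delta}4,\qquad G(\xi)=\frac3{64}-\frac\delta8+O(\delta^2).$$
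Both $x$ and $\xi$ lie in $I_{1^i01^j}$, whose length and mass are at most $3^{-j}\delta$. Hence, for all sufficiently large $i$ and $j$, uniformly in $k\ge k_0$, we have $m(x)\ge1/6$ and
$$h(x)=\tfrac43+\tfrac89\delta+O(\delta^2+3^{-j}\delta)\ge\tfrac43+\tfrac12\delta .$$

Suppose that $y=x+t$ is a rival of $x$. Then (6) and $\Lambda(x)\le4/3$ give
$$t\ge m(x)\big(\tfrac34h(x)-1\big)\ge\delta/16.$$
Since $\Lambda(\xi)\le2/3$, it follows for large $j$ that
$$R(x,y)\le R(\xi,y)+3^{-j}\delta t\le\tfrac23(t+3^{-j}\delta)^2+3^{-j}\delta t\le t^2 .$$
Now (6) gives $m(x)+t\ge\bar F(x)$. This is impossible for large $i$, since rivals approach $3/4$, so that $t\to0$, while $m(x)\to3/16$ and $\bar F(x)\to1/4$.

Consequently there is $j_0\ge2$ such that $S_v(z_k)$ is strictly optimal for all $v=1^i01^j0$ with $i$ odd and $i,j\ge j_0$, and all $k\ge k_0$.

*Step 6: lower bound.* Let $v$ be one of the words of Step 4 or Step 5, and let $k\ge\max\{k_0,1\}$ be even. In both cases $I_{10}=[8/9,1]$ lies between $z_2$ and $z_0$. Thus $I_{v\alpha^k10}$, which has density at least $1$, lies between the strictly optimal prices $S_v(z_{k+2})$ and $S_v(z_k)$. By Lemma A.3(iii), these prices enclose a basic jump interval of length at least $3^{-|v|-k-L'}$, with $L'$ fixed.

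The intervals $I_v$ are disjoint. Within each of them, the enclosing intervals for different even $k$ have disjoint interiors. All these jumps are therefore distinct. The number of pairs $(v,k)$ with $|v|+k+L'\le n$ has order $n^{d+1}$, which completes the proof. ∎

### A.3. Proof for Section 4

By (2), the tax is over-shifted at $c$ exactly when $\sum_{c<c'\le c+\tau}J(c')>\tau/2$. This inequality remains true if each $J(c')$ is replaced by $\min\{J(c'),\tau\}$. Integrating over $c$ gives
$$\omega_p(\tau)\le2\sum_{c'}\min\{J(c'),\tau\}=2\int_0^\tau N_p(\varepsilon)\,d\varepsilon=O(\tau N_p(\tau)).$$
The last step uses Theorem 3.1 and, when $\bar p>2$, the bound $H(\theta)\le\log_32<1$.

Conversely, a jump of size at least $\tau$ at a cost $c'\in(\tau,1-\tau)$ causes over-shifting throughout $[c'-\tau,c')$. It therefore suffices to find a constant times $N_p(\tau)$ such jumps, with costs at least $\tau$ apart.

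For $\bar p>2$, these are supplied by Step 4 of the proof of Theorem 3.1(iii), with $n$ the largest integer such that $3^{-n-L'}\ge\tau$. For $\bar p<2$, take one basic jump and its images under $T^k$ for $0\le k\le\log_3(1/\tau)-C$, where $C$ is a sufficiently large constant. ∎
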